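# Separated timescales localize the trigger and the control of rare reactions in lattice Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The force that produces a rare reaction with its natural statistics is built from the time-dependent committor, and in principle it acts on every degree of freedom. We prove that a separation of timescales localizes it. The setting is reversible overdamped Langevin dynamics of $N$ periodic coordinates on a lattice, with bounded finite-range forces and any number of slow modes, all other modes relaxing at rate at least $\mu_+$. We consider escape from a set at rate $k$, over an observation time at which the kinetics is linear and dominated by the slow modes. Up to a small relative error, each reaction is then triggered by the noise in a single cube of side $O(\mu_+^{-1}\ln(N/k))$, in microscopic units. Forcing one randomly chosen cube for a comparable time reproduces the reactive path ensemble with small error in total variation. Apart from a small fraction of trajectories, the exact optimal force spends on average at most about one unit of action outside a single cube, however high the barrier. No low-temperature limit, local order parameter or model of the mechanism is assumed.

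---

Activated processes in extended systems are usually pictured as local accidents. A droplet forms or a defect hops, while the rest of the sample goes on fluctuating as before. Nucleation theory, kinetic Monte Carlo and the search for a few important descriptors all rest on this picture. Rate theory makes a seemingly different assumption, that transitions between states are much slower than relaxation within them. Here we show that, for reversible diffusions with short-range forces on a lattice, a quantitative form of the second assumption implies the first.

Optimal control makes the question precise. Conditioning a diffusion to react is equivalent to adding a force, by Doob's transform [1], and such forces are now learned for molecular systems [2,3]. Singh and Limmer [4] used the spectral gap of a bistable system to express the finite-time force through the splitting probability. They also divided its action among the particles, as a measure of each particle's role in the mechanism [5,6]. In a cluster of seven colloids, a fluctuation first selected a leaving particle, and two particles carried about 70% of the action. One would like to know whether such concentration persists in large systems. The finite speed at which disturbances spread does not decide this. The observation time can exceed the time needed to cross the sample, and the product can be defined globally. A reaction might then require two distant fluctuations, or a weak one shared by all coordinates.

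Localized critical droplets have been established for specific models, notably Ising models and lattice gases at low temperature or weak field [7–10], through detailed knowledge of their landscapes. The model-independent results known to us concern other quantities. Montanari and Semerjian [11] bounded relaxation times in terms of a static correlation length. Yin, Surace and Lucas [12] derived long lifetimes for quantum states assumed to be stable under local operations. The closest result is that of Hastings [13], who proved that in a gapped quantum or Markov system all long-range correlations pass through the low-lying states. These results do not describe trajectories conditioned on a rare transition.

In this work we apply Hastings' clustering argument to operators that redraw the noise in a region. This shows that increments of the committor are nearly additive over cubes. An additive quantity that nearly indicates a rare event must come from one cube at a time, in the spirit of the Friedgut–Kalai–Naor theorem [14,15]. Under assumptions (S1)–(S3) below we obtain a decomposition of the reaction into local triggers (Theorem 1), a controller that forces a single cube (Theorem 2), and a bound on the action that the exact controller spends elsewhere (Theorem 3). The constants do not depend on the number of metastable states.

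## I. Theory

Consider $N$ periodic coordinates $\mathbf r=(r_1,\dots,r_N)$, of arbitrary periods, with a smooth potential $V$. Setting the friction and $k_{\rm B}T$ to one, they evolve as

$$dr_i=F_i(\mathbf r)\,dt+\sqrt2\,dW_i,\qquad F_i=-\partial_iV, \tag{1}$$

with independent Brownian motions $W_i$. Each coordinate is attached to a site of $\mathbb Z^d$, with at most $n_0$ coordinates per site. Distances between coordinates are sup-norm distances between their sites.

We assume that $F_i$ depends only on coordinates within distance one of $i$. Longer finite ranges are covered by grouping sites, and periodic boundaries by folding. Let $J$ bound every $F_i^2$ and $|\partial_jF_i|$. We rescale the coordinates and time so that $J=1$, and all rates are then in units of $J$. Throughout, $C$ and $c$ are positive constants that depend only on $d$ and $n_0$.

### A. Slow modes and the time-dependent committor

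The backward generator $\mathcal L^\dagger=\sum_i(\partial_i^2+F_i\partial_i)$ is self-adjoint in $L^2(\bar p)$, where $\bar p\propto e^{-V}$. We write $(f,g)$ for the inner product, $P_t=e^{t\mathcal L^\dagger}$, and $\mathcal E(f)=\int|\nabla f|^2\bar p$. The operator $-\mathcal L^\dagger$ has eigenvalues $0=\mu_1<\mu_2\le\cdots$ and orthonormal eigenfunctions $\psi_n$. Stationary trajectories have law $\mathbb P$, averages $\langle\cdot\rangle$ and filtration $\mathcal F_t$. The $L^2$ and $L^1$ norms, for $\bar p$ or $\mathbb P$, are $\|\cdot\|$ and $\|\cdot\|_1$.

Divide configuration space into a set $A$ and its complement $B$, with indicators $h_A,h_B$ and positive probabilities $\bar p_A,\bar p_B$. The reaction is the event $\mathcal R=\{\mathbf r_0\in A,\ \mathbf r_{t_f}\in B\}$. Its probability defines the rate $k_{AB}$,

$$p=\mathbb P(\mathcal R)=\bar p_Ak_{AB}t_f=\sum_n(h_B,\psi_n)^2\,(1-e^{-\mu_nt_f}). \tag{2}$$

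The reactive ensemble is $\mathbb P_{\mathcal R}=\mathbb P(\cdot\,|\mathcal R)$. With the time-dependent committor $q_B(\cdot,\tau)=P_\tau h_B$, this ensemble has initial density $\varrho\bar p$ and is generated by the additional force $\boldsymbol\lambda^*$, where

$$\varrho=h_A\,q_B(\cdot,t_f)/p,\qquad \boldsymbol\lambda^*=2\nabla\ln q_B(\mathbf r,t_f-t). \tag{3}$$

We measure the barrier by the logarithm of the inverse rate per coordinate,

$$H=\ln(3+N/k_{AB}).$$

Fix an accuracy $0<\epsilon\le1/2$. The following assumptions hold throughout Sec. I and the appendices.

* **(S1)** No eigenvalue lies in $(\mu_-,\mu_+)$, where $0<\mu_-<\mu_+\le1$.
* **(S2)** The observation time satisfies $H/(\epsilon^3\mu_+)\le t_f\le\epsilon^2/\mu_-$.
* **(S3)** The modes with $\mu_n\ge\mu_+$ contribute at most a fraction $\epsilon^2$ of the sum in Eq. (2).

These quantify the linear regime used in Ref. [4]. Assumption (S3) excludes a dividing surface whose crossings are mostly fast recrossings. In Sec. II A we show that a bistable system always has a suitable surface.

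Let $\Pi$ project onto the modes with $\mu_n\le\mu_-$, and call functions in its range slow. The slow committor is

$$q=\Pi h_B.$$

For two states, this is the affine function of $\psi_2$ that Ref. [4] identifies with the splitting probability.

Divide $[0,t_f]$ into $M=\lfloor\epsilon^2\mu_+t_f/H\rfloor\ge\lfloor1/\epsilon\rfloor$ intervals of length $\theta=t_f/M$, and put $p_1=p/M$. The assumptions and Eq. (2) give

$$\frac{H}{\epsilon^2\mu_+}\le\theta\le\frac{2H}{\epsilon^2\mu_+},\qquad \mu_-\theta\le\frac{\epsilon^2}{M},\qquad \|h_B-q\|^2\le2\epsilon^2p,\qquad \theta\,\mathcal E(q)\le(1+\epsilon^2)p_1. \tag{4}$$

Expansion in eigenfunctions also gives, for any $g$ of finite energy,

$$\|g(\mathbf r_t)-g(\mathbf r_0)\|^2\le2\min\big\{t\,\mathcal E(g),\ \mu_-t\|g\|^2+\mathcal E(g)/\mu_+\big\}, \tag{5}$$

$$\|(1-P_t)g\|^2\le(\mu_-t^2+1/\mu_+)\,\mathcal E(g). \tag{6}$$

### B. Additivity of the committor in the noise

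A trajectory is a function of the independent inputs $\mathbf r_0,W_1,\dots,W_N$. Any square-integrable observable $G$ therefore has a Hoeffding decomposition [16] into components $G_I$, indexed by sets $I$ of coordinates. They are orthogonal given $\mathbf r_0$, and

$$\langle G\,|\,\mathbf r_0,W_S\rangle=\sum_{I\subseteq S}G_I,\qquad W_S=(W_i)_{i\in S}.$$

As in the theory of noise sensitivity [17], $\|G_I\|^2$ measures the joint influence of the noises in $I$. Our key estimate says that distant regions have little joint influence on a slow function.

**Lemma 1.** *Let $f$ be slow, $G=f(\mathbf r_t)$, and $R\ge1$ an integer. If two sets of coordinates $S,S'$ are at distance at least $5R$, then*

$$\sum_{I\text{ meets both }S\text{ and }S'}\|G_I\|^2\le4\mu_-t^2\,\mathcal E(f)+CN\big(e^{Ct-R/2}+e^{-c\mu_+R}\big)\|f\|^2. \tag{7}$$

The proof is in App. A1. The first term is of second order in the slow rates, as for two unrelated transitions. The second term can be made much smaller than the reaction probability.

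Define the increments $\Delta_n=q(\mathbf r_{(n+1)\theta})-q(\mathbf r_{n\theta})$ for $0\le n<M$. For a cube $b$ of the lattice, put

$$g_b=\langle\Delta_1|\mathbf r_0,W_b\rangle-\langle\Delta_1|\mathbf r_0\rangle .$$

**Lemma 2.** *There is a partition of $\mathbb Z^d$ into cubes of side*

$$\ell\le\frac{CH}{\epsilon^4\mu_+} \tag{8}$$

*for which $\|\Delta_1-\sum_bg_b\|^2\le C\epsilon^2p_1$.*

*Proof.* Apply Lemma 1 to $f=1-q=\Pi h_A$, which satisfies $\|f\|^2\le\bar p_A$. Take $t=\theta$ or $2\theta$, and $R=\lceil C_0\theta\rceil$. Since $\theta\ge\mu_+\theta\ge H\ge1$, a large constant $C_0$ makes the last term of Eq. (7) at most

$$Ne^{-H}\bar p_A\le k_{AB}\bar p_A=p_1/\theta\le\epsilon^2p_1.$$

The first term is at most $C\epsilon^2p_1$ by Eq. (4).

Take a uniformly shifted grid of side $\ell_0=40dR$, and color its cells red or blue by fair coins. Let $S$ and $S'$ be the red and blue coordinates lying farther than $5R$ from the complement of their own cell. Two coordinates at distance at least $\ell_0$ fall one in $S$ and one in $S'$ with probability at least $1/4$. Averaging Eq. (7) shows that the components of $\Delta_1=f(\mathbf r_\theta)-f(\mathbf r_{2\theta})$ with $\operatorname{diam}I\ge\ell_0$ have total squared norm at most $C\epsilon^2p_1$. By Eq. (6), the component $I=\emptyset$ obeys the same bound.

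Now take a uniformly shifted grid of side $\ell=\lceil\ell_0/\epsilon^2\rceil$. It splits a set of diameter less than $\ell_0$ with probability at most $d\epsilon^2$. Since $\|\Delta_1\|^2\le3p_1$, for some shift the split sets also contribute at most $C\epsilon^2p_1$. The remaining components are those with $\emptyset\ne I\subseteq b$ for a cube $b$, and these sum to $\sum_bg_b$. ∎

### C. Local triggers and local controllers

Fix this partition. For $1\le n<M$, call $[(n-1)\theta,(n+1)\theta]$ the $n$th window. Let $E_{1,b}=\{g_b>1/2\}$, and let $E_{n,b}$ be the same event shifted in time by $(n-1)\theta$. Thus $E_{n,b}$ is decided by the configuration when the window opens and by the noise in the cube $b$ during the window.

**Theorem 1.** *Under (S1)–(S3),*

$$\Big\|\,1_{\mathcal R}-\sum_{n,b}1_{E_{n,b}}\Big\|_1\le C\epsilon\,\mathbb P(\mathcal R). \tag{9}$$

The proof is in App. A2. Because the error is relative, all but a fraction $C\epsilon$ of reactive trajectories contain exactly one trigger. Conversely, a typical trigger still produces the reaction if all noise outside its cube is redrawn from the opening of its window onward.

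Theorem 1 leaves open the possibility that a delocalized fluctuation prepares the system before the window opens. To exclude it, define a driven process as follows.

1. Draw $\mathbf r_0$ from $\varrho\bar p$, and draw $n$ uniformly from $\{1,\dots,M-1\}$.
2. Follow Eq. (1) until the $n$th window opens. Choose a cube $b$ with probability proportional to $\mathbb P(E_{n,b}|\mathbf r_{(n-1)\theta})$. If all these probabilities vanish, apply no force.
3. During the window, condition the noise in $b$ on $E_{n,b}$. Afterwards follow Eq. (1).

The conditioning in step 3 amounts to a force, the Föllmer drift [18]. During the window, $\Gamma_t=\mathbb P(E_{n,b}|\mathcal F_t)$ is a martingale driven by $W_b$ alone, so $d\Gamma_t=\Gamma_t\sum_{i\in b}\lambda_i\,dW_i/\sqrt2$ while it is positive. By Girsanov's theorem, the conditioned process obeys Eq. (1) with $F_i+\lambda_i$ in place of $F_i$ for $i\in b$, and with no change elsewhere. This force uses the configuration at the opening of the window, and thereafter only the motion of coordinates within distance one of $b$.

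**Theorem 2.** *Under (S1)–(S3), the law of the driven trajectory on $[0,t_f]$ is within $C\epsilon$ of $\mathbb P_{\mathcal R}$ in total variation. Without the force, the same initial ensemble reacts with probability at most $C\epsilon$. If $\psi_1,\psi_2$ are the only slow modes, both statements also hold with $\mathbf r_0$ drawn from equilibrium in $A$.*

The proof is in App. A3. At fixed accuracy, the reactive ensemble of all $N$ coordinates is generated by pushing $O\big((H/\mu_+)^d\big)$ of them for a time $O(H/\mu_+)$. Neither quantity grows with $t_f$, and $N$ enters only through $H$.

The theorem also exhibits a nucleus. Run the driven and undriven processes with the same initial condition and noise. By Eq. (A3) below, when the window closes they differ by at most $e^{-m/2}$ at each distance $m\ge C\theta$ from the cube. Yet with probability at least $1-C\epsilon$, the first ends in $B$ and the second in $A$.

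### D. Decomposition of the action

We return to the exact controller of Eq. (3), which does not choose a cube in advance. Its action on coordinate $i$ is

$$U_i=\frac14\int_0^{t_f}(\lambda_i^*)^2\,dt .$$

In the reactive ensemble, $U_i$ differs from the component $\Delta U^i_\lambda$ of Ref. [4] by a stochastic integral of mean zero. The mean total action is the reactive average of $-\ln q_B(\mathbf r_0,t_f)$. For two states, Theorem 2 shows that $q_B(\mathbf r_0,t_f)$ is typically close to $k_{AB}t_f$, so the total is large for a rare reaction.

Write $U_b=\sum_{i\in b}U_i$. The action spent outside the most strongly forced cube of a trajectory is

$$U_{\rm out}=\sum_bU_b-\max_bU_b .$$

**Theorem 3.** *Under (S1)–(S3), there is a set of trajectories $\mathcal G$ with $\mathbb P_{\mathcal R}(\mathcal G)\ge1-C\sqrt\epsilon$ such that*

$$\big\langle\,1_{\mathcal G}\,U_{\rm out}\,\big|\,\mathcal R\,\big\rangle\le1+C\sqrt\epsilon . \tag{10}$$

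The proof is in App. A4. The unit on the right can be read as the cost of failed attempts in other cubes. It is independent of the barrier, the number of cubes and the observation time. The dominant cube varies between trajectories, so the concentration can disappear on averaging over the ensemble.

## II. Illustration

### A. Bistable systems

For two states, (S3) follows from the spectrum once the dividing surface is chosen well.

**Proposition.** *Suppose $\mu_2\le\mu_3/12$ and $\mu_2t_f\le1$. For some superlevel set $B$ of $\psi_2$, the modes $n\ge3$ contribute at most a fraction $24/(\mu_3t_f)$ of Eq. (2).*

*Proof.* We use the step-function approximation of Kwok et al. [19]. For $a_1<a_2$, consider

$$(a_1-\psi_2)_+,\qquad \big(\min\{\psi_2-a_1,\,a_2-\psi_2\}\big)_+,\qquad(\psi_2-a_2)_+ .$$

Move $a_1$ up from $\min\psi_2$ and $a_2$ down from $\max\psi_2$, keeping the norms of the outer two functions equal. The middle norm falls continuously to zero, so at some point all three norms agree.

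The functions have disjoint supports, and each has energy at most $\mu_2$. By the min–max principle, one has Rayleigh quotient at least $\mu_3$. With $B=\{\psi_2>(a_1+a_2)/2\}$ and $s=a_2-a_1$, it follows that

$$\|\psi_2-a_1-s\,h_B\|^2\le3\mu_2/\mu_3\le1/4 .$$

Projection onto the modes $n\ge3$ gives $s^2\sum_{n\ge3}(h_B,\psi_n)^2\le3\mu_2/\mu_3$. Projection onto $\psi_2$ gives $s\,(h_B,\psi_2)\ge1/2$, and hence $s^2p\ge\mu_2t_f/8$. Dividing proves the claim. ∎

### B. A ring with no local order parameter

Consider a ring of $L$ cells, each holding two angles $\vartheta_j,\varphi_j$, with

$$V=-\kappa\sum_{j=1}^L\cos(2\vartheta_j+\varphi_{j-1}-\varphi_j),\qquad\kappa=2\ln L .$$

Folding the ring gives $d=1$ and $n_0=4$, and we may take $J=4\kappa^2$. We first estimate the spectrum before rescaling, as $L\to\infty$.

Pass to the cover on which each $\varphi_j$ has period $4\pi$, and put $y_j=\vartheta_j+(\varphi_{j-1}-\varphi_j)/2$. Then $V=-\kappa\sum_j\cos2y_j$. The change of variables is a shear whose off-diagonal block has norm at most one. Hence $\mathcal E$ is within a factor of three of the Dirichlet form of independent coordinates $y_j,\varphi_j$.

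That form has eigenfunctions $\prod_jf_j(y_j)e^{in_j\varphi_j/2}$, where $n_j\in\mathbb Z$ and each $f_j$ is an eigenfunction of a one-dimensional double well. By the standard low-temperature asymptotics [20], the double well has the eigenvalue zero, one eigenvalue $\omega=e^{-2\kappa(1+o(1))}$, and all others at least $c$. The eigenfunction belonging to $\omega$ is odd under $y\mapsto y+\pi$.

A product descends to the original torus exactly when $n_j$ is odd for those $j$ at which $f_j$ and $f_{j+1}$ have opposite parity, and even otherwise. Any nonzero $n_j$ adds at least $1/4$ to the eigenvalue. The only small eigenvalues are therefore $0$ and $L\omega$, the latter with every $f_j$ odd. Applying min–max in each parity sector gives

$$\mu_2=L^{-3+o(1)},\qquad\mu_3\ge c,$$

and shows that $\psi_2$ changes sign when any one $\vartheta_j$ is turned by $\pi$.

By this symmetry, the Proposition yields $B=\{\psi_2>0\}$, with $\bar p_B=1/2$. Take $t_f=L^2$ in rescaled units. Equation (2) gives $k_{AB}\ge\mu_2/4$, so $H=O(\ln L)$, and we may take $\mu_+=c/\ln^2L$. For fixed $\epsilon$ and large $L$, assumptions (S1)–(S3) hold. The reactive ensemble is thus generated by forcing $O(\ln^3L)$ angles.

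Here the observation time is far longer than the light-cone time across the ring. Moreover, an observation that omits even one $\vartheta_j$ carries no information about whether the system is in $A$ or $B$. The trigger is local although the committor is not.

## III. Concluding discussion

For the dynamics considered here, the spectral gap that justifies a rate constant also constrains the mechanism. A reaction is set off in one region, whose side is at most of the order of the barrier times the fast relaxation time. The symmetry breaking and concentration of action observed by Singh and Limmer thus have a counterpart in every system satisfying our assumptions. The result suggests that mechanisms in large systems should be analyzed after centering each trajectory on its most strongly forced region. It also suggests parameterizing controllers as mixtures over locations, each with a force of bounded support.

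The results have several limitations. The gap is a hypothesis, and we have not verified it for standard models of nucleation. The theorems are informative only when $\ell$ is smaller than the sample, which excludes systems with slow hydrodynamic or elastic modes. The proofs use detailed balance and a fixed interaction network, so they do not cover inertial dynamics or the mobile colloids of Ref. [4]. Theorem 2 establishes that a local force exists, but gives no efficient way to compute it, and that force may depend on the whole configuration at one instant. Finally, we do not claim that the powers of $H$, $\mu_+$ and $\epsilon$ in Eq. (8) are optimal.

## Appendix A1: Joint influence of distant regions

### 1. Clustering above the slow modes

Conjugation by $\bar p^{1/2}$ carries $-\mathcal L^\dagger$ to

$$\mathcal H=\sum_i\big(-\partial_i^2+\tfrac14F_i^2+\tfrac12\partial_iF_i\big)$$

on $L^2(d\mathbf r)$. We say that an operator is supported on a set of coordinates if, after this conjugation, it acts only on their tensor factors.

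The operator $\mathcal H$ consists of self-adjoint on-site terms and finite-range interactions of norm at most one. The Lieb–Robinson bound [21] for such Hamiltonians (Ref. [22], Theorem 3.1 and the remark following it) states the following. If $O,O'$ have norm at most one and supports at distance at least $R\ge1$, then

$$\big\|[O,\,e^{i\tau\mathcal H}O'e^{-i\tau\mathcal H}]\big\|\le CN\,(e^{c_0|\tau|}-1)\,e^{-R}\qquad(\tau\in\mathbb R), \tag{A1}$$

with $c_0$ depending only on $d$ and $n_0$.

We deduce a version of Hastings' theorem [13] with no error term from the width of the slow band. For such $O,O'$ and slow $f$,

$$|(f,O(1-\Pi)O'f)|\le CNe^{-c\mu_+R}\|f\|^2. \tag{A2}$$

Take $\|f\|=1$, and let $X(\tau)$ be the expectation in $f$ of the commutator in Eq. (A1). As $\Pi$ has finite rank, expanding in eigenfunctions gives an absolutely convergent series $X(\tau)=\sum x_\omega e^{i\omega\tau}$. By (S2), $\mu_-\le\mu_+/4$. Each frequency is therefore either at most $\mu_+/4$ or at least $3\mu_+/4$. The coefficients of the latter frequencies sum to $(f,O(1-\Pi)O'f)$.

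Put $m=\lfloor\mu_+R/(8ec_0)\rfloor$. If $m=0$, Eq. (A2) is trivial. Otherwise let $\xi$ be $\mu_+/2$ plus a sum of $m$ independent variables uniform on $[-\mu_+/4m,\mu_+/4m]$. Its characteristic function obeys $|\hat\xi(\tau)|\le\min\{1,(4m/\mu_+|\tau|)^m\}$. Fourier inversion and $X(0)=0$ give

$$(f,O(1-\Pi)O'f)=\sum x_\omega\Pr(\xi<\omega)=\frac1{2\pi i}\int X(\tau)\,\hat\xi(-\tau)\,\frac{d\tau}{\tau}.$$

The sum and integral can be exchanged because truncated sine integrals are uniformly bounded. Split the integral at $|\tau|=4em/\mu_+$. By Eq. (A1), the inner part is at most $CNe^{-R/2}$. Since $|X|\le2$, the outer part is at most $Ce^{-m}$. This proves Eq. (A2).

### 2. Operators that redraw the noise

Fix $t$ and sets of coordinates $S\subseteq D$. Freeze the coordinates outside $D$ and let the others follow Eq. (1). This dynamics is reversible for $\bar p$. Run two copies $\tilde{\mathbf r},\tilde{\mathbf r}'$ from the same equilibrium configuration, with independent noises on $S$ and identical noises elsewhere. Define

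$$(g,K_S^Dg')=\langle g(\tilde{\mathbf r}_t)\,g'(\tilde{\mathbf r}'_t)\rangle,$$

and write $K_S$ when nothing is frozen. These operators have three properties.

**(a)** We have $0\le K^D_S\le1$ and $(g,(1-K_S^D)g)\le2t\,\mathcal E(g)$. Indeed, $(g,K_S^Dg)$ is the squared norm of $\langle g(\tilde{\mathbf r}_t)|\mathbf r_0,W_{S^c}\rangle$. This lies between $\|P_t^Dg\|^2\ge\|g\|^2-2t\mathcal E(g)$ and $\|g\|^2$, where $P_t^D$ is the frozen semigroup.

**(b)** $K_S^D$ is supported within distance one of $D$. It acts separately for each value of the frozen coordinates. Both its kernel and the conditional Gibbs density on $D$ depend on those coordinates only through the neighbors of $D$. Conjugating it by $\bar p^{1/2}$ is the same as conjugating it by the square root of that conditional density.

**(c)** If $D,D'$ are at distance at least three, then $K_{S\cup S'}^{D\cup D'}=K_S^DK_{S'}^{D'}$. This holds because the two subsystems are independent given the frozen coordinates.

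### 3. The effect of freezing

Write $|x|_*=\min\{|x|,2\}$, write $j\sim i$ for distance at most one, and put $z=3^dn_0$. We lift trajectories to $\mathbb R^N$. Changing one coordinate at a time gives $|F_i(\mathbf r)-F_i(\mathbf r')|\le\sum_{j\sim i}|r_j-r_j'|_*$.

Suppose two trajectories obey Eq. (1) with the same initial value and noise for every coordinate outside a set $Q$. Induction on $m=\operatorname{dist}(i,Q)$ gives the light-cone estimate

$$|r_i(s)-r_i'(s)|_*\le2\,(zs)^m/m!\le2e^{ezs-m}. \tag{A3}$$

Let $D$ be the set of coordinates within distance $R$ of $S$. We claim that, for slow $f$,

$$|(f,(K_S-K_S^D)f)|\le C\sqrt N\,e^{Ct-R/2}\|f\|^2. \tag{A4}$$

We couple the two constructions at their final time. Run the full and frozen dynamics for time $t$ from one equilibrium configuration with the same noise, and reverse both paths. By detailed balance, the reversed paths $\mathbf r,\tilde{\mathbf r}$ are stationary trajectories of their respective dynamics, and $\mathbf r_t=\tilde{\mathbf r}_t$. Recover their noises from Eq. (1). Construct $\mathbf r',\tilde{\mathbf r}'$ by replacing the noise on $S$ with the same fresh noise in both.

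Set

$$\alpha=\mathbf r-\tilde{\mathbf r},\qquad\beta=\mathbf r'-\mathbf r,\qquad\tilde\beta=\tilde{\mathbf r}'-\tilde{\mathbf r},\qquad\zeta=\beta-\tilde\beta .$$

Then $\zeta(0)=0$ and $\mathbf r'-\tilde{\mathbf r}'=\alpha+\zeta$. Equation (A3) applies to $\beta$ and $\tilde\beta$ with $Q=S$, and to $\alpha$ in reversed time with $Q=D^c$.

If $\operatorname{dist}(i,S)>R/2$, then $|\dot\zeta_i|\le|\dot\beta_i|+|\dot{\tilde\beta}_i|\le Ce^{ezt-R/2}$. Otherwise $\operatorname{dist}(i,D^c)\ge R/2$, and the noises cancel to give

$$\dot\zeta_i=[F_i(\mathbf r')-F_i(\tilde{\mathbf r}')]\pm[F_i(\mathbf r)-F_i(\tilde{\mathbf r})].$$

The sign is minus for $i\notin S$. It is plus for $i\in S$, where we use the reversed equation $\dot\alpha_i=-[F_i(\mathbf r)-F_i(\tilde{\mathbf r})]$. In all cases $|\dot\zeta_i|\le z\max_j|\zeta_j|+Ce^{ezt-R/2}$. Gronwall's inequality and $\alpha(t)=0$ give, almost surely,

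$$|\mathbf r_t'-\tilde{\mathbf r}_t'|\le C\sqrt N\,e^{Ct-R/2}. \tag{A5}$$

It remains to control the change in $f$. As $f$ is slow, $f=P_1g$ with $\|g\|\le e\|f\|$. We use a coupling by change of measure, as in Ref. [23]. If $\mathbf r$ starts at $x$, then $\mathbf r_s+(1-s)(y-x)$ starts at $y$ and equals $\mathbf r_1$ at time one. Its drift differs from $\mathbf F$ by at most $(1+z)|x-y|$.

By Girsanov's theorem, the relative entropy of the time-one laws started at $x$ and $y$ is at most $C|x-y|^2$. The same bound holds for their squared Hellinger distance. Cauchy–Schwarz gives

$$|f(x)-f(y)|^2\le C|x-y|^2\,\big[P_1(g^2)(x)+P_1(g^2)(y)\big].$$

The left side of Eq. (A4) equals $|\langle f(\mathbf r_t)[f(\mathbf r_t')-f(\tilde{\mathbf r}_t')]\rangle|$. All three configurations have law $\bar p$, so Eq. (A4) follows from Eq. (A5).

### 4. Proof of Lemma 1

Since $(f,K_Sf)=\sum_{I\cap S=\emptyset}\|G_I\|^2$, the left side of Eq. (7) equals

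$$(f,(1-K_S-K_{S'}+K_{S\cup S'})f).$$

Let $D,D'$ be the $R$-neighborhoods of $S,S'$, and put $O=1-K_S^D$ and $O'=1-K_{S'}^{D'}$. By Eq. (A4) and property (c), this expression is $(f,OO'f)$ up to an error allowed in Eq. (7). By (b), the supports of $O$ and $O'$ are at distance at least $3R-2\ge R$. Equation (A2) then allows us to replace it by $(f,O\Pi O'f)$.

By (a), $0\le\Pi O\Pi\le2t\mu_-$. Therefore

$$\|\Pi Of\|^2\le2t\mu_-\,(f,Of)\le4\mu_-t^2\mathcal E(f),$$

and likewise for $O'$. Cauchy–Schwarz completes the proof. ∎

## Appendix A2: One jump in one cube

Let $[x]$ be the integer nearest to $x$, with ties broken toward zero. It is odd in $x$, and $|[x]|\le4x^2$.

### 1. A counting lemma

**Lemma 3.** *Let $X$ be integrable and let $X_j$ be finitely many integer-valued variables. If $\|X-\sum X_j\|_1\le\alpha$ and $\sum\|X_j\|^2\le\|X\|_1+\alpha$, then $\|X_+-\sum1_{\{X_j\ge1\}}\|_1\le4\alpha$.*

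*Proof.* The variable $T=\sum|X_j|-|X|$ has mean at most $\alpha$, and $T\ge-|X-\sum X_j|$. Thus $\|T\|_1\le3\alpha$. Using $2x_+=|x|+x$ gives $\|\sum(X_j)_+-X_+\|_1\le2\alpha$. Finally, $0\le(X_j)_+-1_{\{X_j\ge1\}}\le X_j^2-|X_j|$, and the means of the right sides sum to at most $2\alpha$. ∎

### 2. The committor makes a single unit jump

If $\chi$ is 1-Lipschitz and $\chi(0)=\chi(1)=0$, then $|\chi(q)|\le|q-h_B|$ and $\mathcal E(\chi(q))\le\mathcal E(q)$. Equations (4) and (5) give

$$\|\chi(q(\mathbf r_\theta))-\chi(q(\mathbf r_0))\|^2\le C\epsilon^2p_1. \tag{A6}$$

Put $Y_n=[\Delta_n]$ and $\rho_n=\Delta_n-Y_n$. The choice $\chi(x)=(e^{2\pi ix}-1)/2\pi$ gives $\|\rho_n\|^2\le C\epsilon^2p_1$. Since $\|\Delta_n\|^2\le2(1+\epsilon^2)p_1$, we obtain

$$\|Y_n\|^2\le2p_1(1+C\epsilon). \tag{A7}$$

The remainder $\rho_n$ is antisymmetric in its two endpoints. With $\bar\rho=\langle\rho_0|\mathbf r_0\rangle$, the Markov property and detailed balance give

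$$\langle\rho_m\rho_n\rangle=-(\bar\rho,P_{(n-m-1)\theta}\,\bar\rho)\le0\qquad(m<n).$$

Hence $\|\sum\rho_n\|^2\le C\epsilon^2p$.

Let $Y=h_B(\mathbf r_{t_f})-h_B(\mathbf r_0)$, so that $Y_+=1_{\mathcal R}$ and $\|Y\|_1=2p$. The integer $Y-\sum Y_n$ equals $\sum\rho_n$ plus the increment of $h_B-q$. Its $L^1$ norm is at most its squared $L^2$ norm, which is at most $C\epsilon^2p$. Lemma 3 and Eq. (A7) give

$$\Big\|1_{\mathcal R}-\sum_{n=0}^{M-1}1_{\{Y_n\ge1\}}\Big\|_1\le C\epsilon p. \tag{A8}$$

By stationarity and reversibility, $\mathbb P(Y_n\ge1)=\mathbb P(Y_n\le-1)=p_1(1+O(\epsilon))$. Consequently,

$$\|\operatorname{sgn}Y_1\|_1=2p_1(1+O(\epsilon)),\qquad\|Y_1-\operatorname{sgn}Y_1\|_1\le\|Y_1\|^2-\mathbb P(Y_1\ne0)\le C\epsilon p_1. \tag{A9}$$

### 3. The jump comes from one cube

Write $\langle\cdot\rangle_0$ for the average given $\mathbf r_0$. Under this average the $g_b$ are independent and centered. Put

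$$\sigma^2=\sum_b\langle g_b^2\rangle_0,\qquad\delta=\Big\langle\big(Y_1-\sum_bg_b\big)^2\Big\rangle_0,\qquad\gamma_b=g_b-[g_b].$$

Lemma 2 and the bound on $\rho_1$ give $\langle\delta\rangle\le C\epsilon^2p_1$. We claim that

$$\sum_b\langle\gamma_b^2\rangle_0+\Big\langle\big|Y_1-\sum_b[g_b]\big|\Big\rangle_0\le C\big(\delta+\min\{\sigma^2,\sigma^4\}\big). \tag{A10}$$

The bound with $\sigma^2$ follows from $\gamma_b^2\le g_b^2$, $|[g_b]|\le4g_b^2$ and $\langle|Y_1|\rangle_0\le\langle Y_1^2\rangle_0\le2\delta+2\sigma^2$.

For the bound with $\sigma^4$, let $\phi_b=\langle e^{2\pi ig_b}\rangle_0$. Centering gives $\sum|\phi_b-1|\le2\pi^2\sigma^2$. Since $|\phi_b|\le1$, telescoping the product gives

$$\Big|\prod_b\phi_b-1-\sum_b(\phi_b-1)\Big|\le\Big(\sum_b|\phi_b-1|\Big)^2\le C\sigma^4.$$

As $Y_1$ is an integer, $1-\operatorname{Re}\prod\phi_b\le2\pi^2\delta$. Also $1-\operatorname{Re}\phi_b\ge8\langle\gamma_b^2\rangle_0$. Together these bound the first term of Eq. (A10).

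Next, $|\langle\gamma_b\rangle_0|=|\langle[g_b]\rangle_0|\le4\langle g_b^2\rangle_0$. Independence then gives

$$\Big\langle\big(\sum_b\gamma_b\big)^2\Big\rangle_0\le\sum_b\langle\gamma_b^2\rangle_0+16\sigma^4.$$

The integer $Y_1-\sum[g_b]=(Y_1-\sum g_b)+\sum\gamma_b$ is bounded in absolute value by its square. This bounds the second term and proves Eq. (A10).

It remains to show that

$$\langle\min\{\sigma^2,\sigma^4\}\rangle\le C\epsilon^2p_1. \tag{A11}$$

Let $\hat q$ be $q$ clipped to $[0,1]$. The conditional mean square increment of $\hat q$ over a time $\theta$ is

$$w=(P_\theta-1)(\hat q^2)-2\hat q\,(P_\theta-1)\hat q ,$$

and Eq. (6) gives $\|w\|^2\le C\epsilon^2p_1$. Equation (A6) applies to $q-\hat q$. Hence

$$\sigma^2\le\langle\Delta_1^2\rangle_0\le2P_\theta w+\delta',$$

with $\delta'\ge0$ and $\langle\delta'\rangle\le C\epsilon^2p_1$. Equation (A11) follows from $\min\{x+y,(x+y)^2\}\le4x^2+2y$ for $x,y\ge0$.

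Averaging Eq. (A10) now gives $\|Y_1-\sum[g_b]\|_1\le C\epsilon^2p_1$ and $\sum\|\gamma_b\|^2\le C\epsilon^2p_1$. Since $\sum\|g_b\|^2\le\|\Delta_1\|^2$, it follows that $\sum\|[g_b]\|^2\le2p_1(1+C\epsilon)$. By Eq. (A9), Lemma 3 applies with $X=\operatorname{sgn}Y_1$ and $X_b=[g_b]$, and yields

$$\Big\|1_{\{Y_1\ge1\}}-\sum_b1_{E_{1,b}}\Big\|_1\le C\epsilon p_1. \tag{A12}$$

Shift this estimate in time and insert it in Eq. (A8) for each $n\ge1$. The omitted term $n=0$ has mean at most $Cp/M\le C\epsilon p$. This proves Theorem 1. ∎

## Appendix A3: Accuracy of the local controller

### 1. The triggering probability is nearly conserved

Let $u=\sum_b\mathbb P(E_{1,b}|\mathbf r_0)$, regarded as a function of the configuration. We show that

$$\|u(\mathbf r_t)-u(\mathbf r_0)\|_1\le C\epsilon p_1\qquad(0\le t\le t_f). \tag{A13}$$

Put $v_0=\mathbb P(Y_0\ge1|\mathbf r_0)$ and $v_s=P_sv_0$. Then $0\le v_s\le1$ and $\|v_s\|_1\le Cp_1$. Equation (A12) gives $\|u-v_\theta\|_1\le C\epsilon p_1$.

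Set $a=\epsilon k_{AB}\theta$, so that $e^{-H}\le a\le1$ and $a\bar p_A=\epsilon p_1$. By Jensen's inequality, $\|\min\{v_s,a\}\|_1$ is nondecreasing in $s$. For $s\le\theta$ we may therefore bound it by its average over the times $n\theta$, $1\le n<M$. Using Eq. (A8),

$$\|\min\{v_s,a\}\|_1\le a\bar p_A+\frac1{M-1}\sum_{n=1}^{M-1}\mathbb P(\mathbf r_0\in B,\ Y_n\ge1)\le C\epsilon p_1. \tag{A14}$$

Let $\Phi(x)=x\ln(x/a)-x+a$ for $x\ge a$, and $\Phi(x)=0$ otherwise. On $[0,1]$ we have $0\le\Phi(x)\le Hx$. Differentiating $\int\Phi(v_s)\bar p$ and integrating by parts gives

$$\int_0^\theta ds\int_{\{v_s>a\}}\frac{|\nabla v_s|^2}{v_s}\,\bar p\le CHp_1 .$$

Choose $s\in(0,\theta)$ at which the inner integral is at most $CHp_1/\theta\le C\epsilon^2\mu_+p_1$. Define

$$\phi=\min\big\{\sqrt{v_s},\ 2(\sqrt{v_s}-\sqrt a)_+\big\}.$$

Then $\mathcal E(\phi)\le C\epsilon^2\mu_+p_1$ and $\|\phi\|^2\le Cp_1$. Also $0\le v_s-\phi^2\le4\min\{v_s,a\}$, so $\|v_s-\phi^2\|_1\le C\epsilon p_1$ by Eq. (A14).

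For $t\le t_f$, Eq. (5) gives $\|\phi(\mathbf r_t)-\phi(\mathbf r_0)\|^2\le C\epsilon^2p_1$. By Cauchy–Schwarz, Eq. (A13) holds with $\phi^2$ in place of $u$. In particular $\|P_{\theta-s}(\phi^2)-\phi^2\|_1\le C\epsilon p_1$. Since $v_\theta=P_{\theta-s}v_s$, we obtain

$$\|u-\phi^2\|_1\le C\epsilon p_1, \tag{A15}$$

and Eq. (A13) follows.

### 2. Proof of Theorem 2

Condition Eq. (9) on $\mathbf r_0$ and use Eq. (A13). This gives

$$\big\|\varrho(\mathbf r_0)-(M-1)\,u(\mathbf r_t)/p\big\|_1\le C\epsilon\qquad(0\le t\le t_f). \tag{A16}$$

Write $u_n=u(\mathbf r_{(n-1)\theta})$. Put $\Lambda_n=\sum_b1_{E_{n,b}}/u_n$, or $\Lambda_n=1$ if $u_n=0$. Then $\langle\Lambda_n|\mathcal F_{(n-1)\theta}\rangle=1$ and $u_n\Lambda_n=\sum_b1_{E_{n,b}}$ almost surely. The densities of the driven and reactive ensembles relative to $\mathbb P$ are

$$Z=\frac{\varrho(\mathbf r_0)}{M-1}\sum_n\Lambda_n,\qquad Z^*=\frac{1_{\mathcal R}}p .$$

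By Theorem 1 and Eq. (A16),

$$\|Z-Z^*\|_1\le C\epsilon+\frac1{M-1}\sum_n\Big\langle\Lambda_n\,\big|\varrho(\mathbf r_0)-(M-1)u_n/p\big|\Big\rangle\le C\epsilon . \tag{A17}$$

This is the first statement. Since $\varrho$ vanishes on $B$, the probability of reacting without the force is

$$\langle\varrho(\mathbf r_0)h_B(\mathbf r_{t_f})\rangle\le\|\varrho(\mathbf r_0)-\varrho(\mathbf r_{t_f})\|_1\le C\epsilon,$$

where the last step uses Eq. (A16) at $t=0$ and $t=t_f$.

Finally, suppose there are only two slow modes. By (S3) and (S2), $p/2\le\mu_-t_f\operatorname{Var}q\le\operatorname{Var}q$. Thus $q$ is not constant, and $\Pi\phi=\alpha+\beta q$ with $\beta^2\operatorname{Var}q\le Cp_1$. Using Eq. (4),

$$\|\phi-\alpha-\beta h_B\|^2\le2\mathcal E(\phi)/\mu_++2\beta^2\|h_B-q\|^2\le C\epsilon^2p_1 .$$

By Cauchy–Schwarz and Eqs. (A15) and (A16), $\varrho$ is within $C\epsilon$ in $L^1$ of a function that is constant on $A$. It vanishes on $B$ and has mean one, so $\|\varrho-h_A/\bar p_A\|_1\le C\epsilon$. Changing the initial law accordingly changes either path law by at most $C\epsilon$. ∎

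## Appendix A4: Action outside the triggering cube

### 1. The mixture of local controllers

Let $Z_t=\langle Z|\mathcal F_t\rangle$, and write $\langle\cdot\rangle_Z$ for averages in the driven ensemble. While $Z_t>0$, define $\tilde{\boldsymbol\lambda}$ by $dZ_t=Z_t\,\tilde{\boldsymbol\lambda}\cdot d\mathbf W/\sqrt2$. Define $\tilde U_b$ and $\tilde U_{\rm out}$ from this force as in Sec. I D. Put

$$Z_t^b=\frac{\varrho(\mathbf r_0)}{M-1}\sum_{n:\ (n-1)\theta\le t,\ u_n>0}\frac{\mathbb P(E_{n,b}|\mathcal F_t)}{u_n},\qquad w_b=\frac{Z_t^b}{Z_t}.$$

Between the opening times of the windows, $Z^b_t$ is a martingale driven by $W_b$ alone, and $Z_t-\sum_bZ_t^b$ is constant and nonnegative. At the opening times $Z^b_t$ can only jump upward, while $Z_t$ is continuous.

In the driven ensemble, each $w_b$ is therefore a continuous martingale between the opening times and has nonnegative jumps at them. Also $\sum_bw_b\le1$. For $i\in b$, the coefficient of $dW_i$ in $dw_b$ is $(1-w_b)\tilde\lambda_i/\sqrt2$. The continuous quadratic variation of $w_b$ thus grows at least as fast as $2(1-w_b)^2\,d\tilde U_b$.

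The function $\Psi(w)=w+(1-w)\ln(1-w)$ is increasing, with $0\le\Psi(w)\le w$ and $\Psi''(w)=1/(1-w)$. Apply Itô's formula to $\Psi(\beta w_b)$ and let $\beta\uparrow1$. This gives

$$\langle w_b(t_f)\rangle_Z\ge\Big\langle\int_0^{t_f}(1-w_b)\,d\tilde U_b\Big\rangle_Z\ge\big\langle(1-w_b(t_f))\,\tilde U_b\big\rangle_Z ,$$

where the last step uses that $w_b$ is a submartingale. Summing over $b$ and using $\sum_bw_b\le1$ yields

$$\langle\tilde U_{\rm out}\rangle_Z\le1. \tag{A18}$$

### 2. Proof of Theorem 3

The martingale $Z_t^*=h_A(\mathbf r_0)\,q_B(\mathbf r_t,t_f-t)/p$ satisfies $dZ_t^*=Z_t^*\,\boldsymbol\lambda^*\cdot d\mathbf W/\sqrt2$. Put

$$\mathcal D_t=\frac14\int_0^t|\boldsymbol\lambda^*-\tilde{\boldsymbol\lambda}|^2\,ds,\qquad\mathcal D=\mathcal D_{t_f}.$$

By Itô's formula, $\sqrt{Z_tZ_t^*}\,e^{\mathcal D_t/4}$ is a nonnegative local martingale until either density vanishes. Its initial mean is at most one. Let $\underline Z=\min\{Z,Z^*\}$, and take all averages weighted by $\underline Z$ over $\{\underline Z>0\}$. Stopping and Fatou's lemma give $\langle\underline Z\,(1+\mathcal D/4)\rangle\le1$. Equation (A17) gives $\langle\underline Z\rangle\ge1-C\epsilon$, so $\langle\underline Z\,\mathcal D\rangle\le C\epsilon$.

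Apply the triangle inequality to the two forces outside the cube that maximizes $\tilde U_b$. It gives $U_{\rm out}^{1/2}\le\tilde U_{\rm out}^{1/2}+\mathcal D^{1/2}$. By Minkowski's inequality and Eq. (A18),

$$\langle\underline Z\,U_{\rm out}\rangle\le(1+C\sqrt\epsilon)^2 .$$

Take $\mathcal G=\{Z\ge(1-\sqrt\epsilon)Z^*\}$. Then $\mathbb P_{\mathcal R}(\mathcal G^c)\le\epsilon^{-1/2}\|Z-Z^*\|_1\le C\sqrt\epsilon$. On $\mathcal G$ we have $Z^*\le\underline Z/(1-\sqrt\epsilon)$, and Eq. (10) follows. ∎

## References

1. R. Chetrite and H. Touchette, Ann. Henri Poincaré **16**, 2005 (2015).
2. Y. Du, J. He, D. Zhang, E. Vanden-Eijnden and C. Domingo-Enrich, *Rare event analysis via stochastic optimal control*, arXiv:2604.13213.
3. J. He et al., *Pharos: Learning to control rare events at scale*, arXiv:2611.26765.
4. A. N. Singh and D. T. Limmer, *Splitting probabilities as optimal controllers of rare reactive events*, arXiv:2402.05414.
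5. M. D. Louwerse and D. A. Sivak, Phys. Rev. Lett. **128**, 170602 (2022).
6. A. N. Singh and D. T. Limmer, J. Chem. Phys. **159**, 024124 (2023).
7. E. J. Neves and R. H. Schonmann, Commun. Math. Phys. **137**, 209 (1991).
8. R. H. Schonmann and S. B. Shlosman, Commun. Math. Phys. **194**, 389 (1998).
9. A. Bovier, F. den Hollander and C. Spitoni, Ann. Probab. **38**, 661 (2010).
10. R. Cerf and F. Manzo, *Nucleation and growth for the Ising model in d dimensions at very low temperatures*, arXiv:1102.1741.
11. A. Montanari and G. Semerjian, J. Stat. Phys. **125**, 23 (2006).
12. C. Yin, F. M. Surace and A. Lucas, *Theory of metastable states in many-body quantum systems*, arXiv:2408.05261.
13. M. B. Hastings, *Locality in quantum and Markov dynamics on lattices and networks*, Phys. Rev. Lett. **93**, 140402 (2004).
14. E. Friedgut, G. Kalai and A. Naor, Adv. Appl. Math. **29**, 427 (2002).
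15. Y. Filmus, *Friedgut–Kalai–Naor theorem for slices of the Boolean cube*, Chicago J. Theor. Comput. Sci. (2016).
16. B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981).
17. I. Benjamini, G. Kalai and O. Schramm, Publ. Math. IHÉS **90**, 5 (1999).
18. H. Föllmer, *An entropy approach to the time reversal of diffusion processes*, in *Stochastic Differential Systems* (Springer, 1985).
19. T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan, *Improved Cheeger's inequality*, in Proc. STOC (2013).
20. A. Bovier and F. den Hollander, *Metastability: A Potential-Theoretic Approach* (Springer, 2015).
21. E. H. Lieb and D. W. Robinson, Commun. Math. Phys. **28**, 251 (1972).
22. B. Nachtergaele and R. Sims, *On the dynamics of lattice systems with unbounded on-site terms in the Hamiltonian*, arXiv:1410.8174.
23. M. Arnaudon, A. Thalmaier and F.-Y. Wang, Bull. Sci. Math. **130**, 223 (2006).
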